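# The Hidden Lock: A Communication Barrier for Bootstrapped Value Iteration in Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped value iteration (BooVI) runs with any function approximator, but its regret bound concerns linear models with known features. We show that it can fail when the features must be learned, for a reason that it shares with other forms of value iteration. We construct $M$ block MDPs with two actions, three latent states and horizon $H=O(\log M)$. Posterior sampling over models has regret $O(\log M)$ on each of them. For any network and prior, BooVI has linear regret for $\widetilde\Omega(\sqrt M)$ episodes on one of them, where we hide logarithms of the number of samples, the scale of the prior and the inverse noise variance. More generally, a learner that treats timesteps separately explores essentially no better than uniformly random actions until the timesteps exchange about $M/H$ bits, counting the actions. These MDPs have $MH$-bit observations. For short observations we prove $2^{\Omega(H)}$ lower bounds in two restricted models: access to a random function class through arbitrary single-step oracles, and an explicit class of small ReLU networks with limited reuse of data. No result needs a computational assumption.

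## 1 Introduction

Value iteration turns reinforcement learning (RL) into a sequence of regression problems, and this is why it combines so easily with neural networks. A long-standing aim is to obtain efficient exploration within the same template. Provably efficient methods for large state spaces fall into two groups.

- **Stagewise methods** fit one timestep at a time to scalar Bellman targets. They explore by adding a bonus [14, 1] or by randomizing the fit [19, 11, 12]. Their established guarantees rest on known linear features or on a small eluder dimension, as in [24].
- **Joint methods** search over the hypotheses for several timesteps together [13, 6, 17, 16]. Some of them learn any block Markov decision process (MDP) with a number of episodes that is logarithmic in the number of candidate representations. They need more than single-step regression.

Liu, Cai, Yang and Wang [15] proposed BooVI as a general-purpose member of the first group. It replaces the bonus by an extrapolated quantile of posterior samples, so it can be run with any model and any prior. They proved a regret bound for linear MDPs and left the general case open. This raises a question: with a good enough prior, sampler or bonus, can a stagewise method match the guarantees of joint methods?

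We show that it cannot. BooVI is a useful place to look because its prior is arbitrary, so an obstruction must come from a part of the algorithm that no prior can change. That part is the interface between timesteps: step $h$ learns about step $h+1$ only through one target per stored transition. We therefore regard the timesteps as parties in a communication protocol. In our MDPs the observations at any one timestep look like pure noise, and the relevant feature appears only in the dependence between timesteps.

There are three consequences.

- **Value iteration.** With $M$ candidate features, any learner needs about $M/H$ bits of communication to improve on random actions (Theorem 4.1). Hence BooVI needs exponentially more episodes than posterior sampling over models (Corollary 4.2 and Proposition 4.3).
- **General classes.** For decoders built from any finite class, the communication needed for sample-efficient exploration is the dual VC dimension of the class. This holds up to factors polynomial in $H$ and the log-size of the class, whenever $2^H$ exceeds those factors (Theorem 4.4).
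- **Short observations.** In the black-box model, no single-step oracle suffices for efficient learning of block MDPs, even one that performs exact posterior sampling or exact empirical risk minimization (Theorem 4.5). A similar bound holds for explicit ReLU networks when data reuse is limited (Theorem 4.6).

**More Related Work:** The closest result is due to Golowich, Moitra and Rohatgi [8]. Under cryptographic assumptions, they rule out computationally efficient RL in block MDPs from an oracle for realizable regression. Making each timestep uninformative on its own is an idea that we take from their work. Rohatgi and Foster [20] show that regression on pairs of observations is computationally necessary for reward-free exploration. Dann et al. [5] give an oracle-efficient algorithm for deterministic latent dynamics, and show that one particular algorithm for stochastic dynamics is not oracle-efficient unless $\mathrm P=\mathrm{NP}$. These results do not limit the sample efficiency of an exact posterior sampler with unbounded computation, and ours do.

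Sun et al. [23] separate model-based from model-free RL. Our MDPs can be learned by model-free methods [13], so our separation is a different one. They are also sparse linear MDPs, which other techniques can learn with logarithmic dependence on the ambient dimension [9]. On the positive side, quantiles of ensembles are minimax optimal in tabular MDPs [4], and [11] treats general classes under an anti-concentration assumption.

Our construction adapts the combination locks of [7, 17]. The rectangle and direct-sum arguments are standard in information complexity [2], and have statistical counterparts in [21, 10]. The proof of Theorem 4.6 follows the pairwise-independence method of [3, 22].

## 2 Background

**Episodic Block MDP.** We consider MDPs with a finite observation space $\mathcal S$, actions $\mathcal A=\{0,1\}$, horizon $H\ge2$, kernels $\mathcal P_h$ and rewards $r_h\in[0,1]$. Initial observations are i.i.d. With $K$ episodes and $T=KH$, the expected regret is

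$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^H r_h(s_h^k,a_h^k)\Big].$$

In a *block MDP* there are unknown decoders $\phi_h:\mathcal S\to\mathcal Z$. The reward and the law of the next latent state depend only on $(\phi_h(s_h),a_h)$. A latent state $z$ at step $h$ emits its observation from a fixed distribution on $\phi_h^{-1}(z)$. A class $\Phi_h$ containing $\phi_h$ gives the value class

$$\mathcal F_h=\big\{(s,a)\mapsto\theta(\phi(s),a):\ \phi\in\Phi_h,\ \theta\in[0,H]^{\mathcal Z\times\mathcal A}\big\}.$$

This class contains $r_h+\mathcal P_hV$ for every $V:\mathcal S\to[0,H-h]$. Its log-covering number at scale $\epsilon$ is at most $\log|\Phi_h|+2|\mathcal Z|\log(1+H/\epsilon)$.

**Bootstrapped Value Iteration [15].** Let $p_{0,h}$ be a prior on functions $Q:\mathcal S\times\mathcal A\to\mathbb R$. It may come from any parameterization and need not be supported on $\mathcal F_h$. In episode $k$, BooVI sets $\widetilde V^k_{H+1}=0$. Then, for $h=H,\dots,1$, it forms the targets $y_h^\tau=r_h^\tau+\widetilde V_{h+1}^k(s_{h+1}^\tau)$ for $\tau<k$ and draws $N_k\le N$ independent samples from

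$$\rho(\mathrm dQ)\propto p_{0,h}(\mathrm dQ)\exp\Big\{-\frac1{2\sigma^2}\sum_{\tau<k}\big(y_h^\tau-Q(s_h^\tau,a_h^\tau)\big)^2\Big\}.\tag{2.1}$$

Let $\widehat Q$ be their pointwise mean and $Q^{(n_k)}$ their pointwise $n_k$-th order statistic, where $n_k$ is drawn independently of the data. The function $\widetilde Q_h^k$ is $(1-\nu)\widehat Q+\nu Q^{(n_k)}$ clipped to $[0,H-h+1]$. BooVI sets $\widetilde V_h^k=\max_a\widetilde Q_h^k(\cdot,a)$ and acts greedily.

## 3 Stagewise Learners and the Hidden Lock

**Definition 3.1 (Stagewise Learner).** A $B$-bit stagewise learner consists of $H$ agents that share a random seed and a blackboard.

1. Only agent $h$ sees $s_h^k$, and it chooses $a_h^k$. Actions and rewards appear on the board for free.
2. At any time an agent may write a bit that depends on the seed, the board and all of its own observations so far.
3. The seed and the board determine who writes or acts next. At most $B$ bits are written on any sequence of observations.

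The agents have unlimited memory and computation, and they know the family from which the MDP is chosen.

**Remark 3.2 (Scope).** Any value iteration with one regression per timestep and $b$-bit targets is stagewise with $B\le HK(K-1)b/2$, because agent $h+1$ can write the targets for agent $h$. The prior, sampler, optimizer and bonus used within a timestep are unrestricted. At finite precision this covers the algorithms of [14, 19, 11, 12]. An ensemble whose members have separate targets multiplies $B$ by its size.

**The Hidden Lock.** Let $\mathcal S=\{0,1\}^n$ with $n\ge H$, and let $\mathcal Z=\{0,1,\perp\}$. Define distributions on $\mathcal Z$ by

$$p_h(0)=p_h(1)=2^{-h},\qquad p_h(\perp)=1-2^{1-h}.$$

A decoder for step $h$ is *balanced* if it maps the uniform distribution on $\mathcal S$ to $p_h$. Balanced decoders $\phi=(\phi_1,\dots,\phi_H)$ define the following block MDP.

- The observation $s_1$ is uniform on $\mathcal S$.
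- For $h<H$, if $a_h=\phi_h(s_h)$, then $s_{h+1}$ is uniform on $\{\phi_{h+1}\ne\perp\}$. Otherwise it is uniform on $\{\phi_{h+1}=\perp\}$.
- The only nonzero reward is $r_H(s,a)=\mathbb 1\{a=\phi_H(s)\}$. Nothing is observed after this reward.

The policy $a_h=\phi_h(s_h)$ always earns the reward, so $V_1^*\equiv1$. Let $\mathcal R$ be the event that a reward is earned in at least one of the $K$ episodes. Then

$$\mathrm{Regret}(K)\ge K\big(1-\mathbb P(\mathcal R)\big).\tag{3.1}$$

For a string $u$ of at least $H$ bits, put $\psi_h(u)=u_h$ if $u_1=\dots=u_{h-1}=0$, and $\psi_h(u)=\perp$ otherwise. If $u$ is uniform, then $\psi_h(u)$ has law $p_h$.

**Definition 3.3 (Pointer Locks).** Let $n=MH$ and split $s$ into $H$-bit blocks $s[1],\dots,s[M]$. The lock $\mathcal M_j$ has decoders $\phi_h^j(s)=\psi_h(s[j])$. We write $\mathbb P_j$ for probabilities in $\mathcal M_j$.

The only unknown is the index $j$. With binary position codes as keys, one hard attention head can select $s[j]$, so $\mathcal F_h$ has a network representation with $O(H+\log M)$ parameters.

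## 4 Main Results

**Theorem 4.1.** Every $B$-bit stagewise learner satisfies

$$\frac1M\sum_{j=1}^M\mathbb P_j(\mathcal R)\le K2^{-H}+\sqrt{\frac{H(B+T)}{M}}.$$

*Proof.* The proof is in Section 5. □

The first term is the expected number of rewards under uniformly random actions. The bound is an average over $j$, so it also holds for a Bayesian learner that knows $j$ to be uniform.

**Regret of BooVI.** The next statement concerns BooVI with exact real-valued targets.

**Corollary 4.2.** Run BooVI with any priors, ranks and $\nu$, and any $\sigma>0$. Choose $R$ such that $p_{0,h}(\|Q\|_\infty\le R)\ge1/2$ for every $h$, and put

$$b=\Big\lceil\log_2\Big(2+\frac{150NT^2(R+H+\sigma)}{\sigma^2}\Big)\Big\rceil.$$

If $5K\le\min\{2^H,\sqrt{M/b}/H\}$, then $\mathrm{Regret}(K)\ge K/2$ on some $\mathcal M_j$.

*Proof.* The proof is in Appendix B. □

**Proposition 4.3.** The following hold on every $\mathcal M_j$.

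1. Any learner that always plays the optimal policy of a pointer lock consistent with its data has regret at most $\lceil\log_2M\rceil+2$. This includes posterior sampling over models [18] with the uniform prior on $j$.
2. There is an $80M$-bit stagewise learner, not depending on $j$, that with probability at least $4/5$ plays optimally after $\lceil\log_2(10M)\rceil$ episodes.

*Proof.* The proof is in Appendix C. □

Take $H=\lceil\log_2M\rceil$, and let $N$, $R$ and $1/\sigma$ be at most polynomial in $M$. Then BooVI has linear regret for order $\sqrt M/\log^{3/2}M$ episodes, although regret $O(\log M)$ is attainable. This agrees with [15], because the known features $\mathbb 1\{\phi_h^j(s)=z,\,a=a'\}$ have dimension of order $M$. Part 2 shows that the communication threshold in Theorem 4.1 is tight up to a factor $O(H)$.

**General Classes.** Let $\mathcal C\subseteq\{0,1\}^{\mathcal S}$ for a finite set $\mathcal S$. Its *dual VC dimension* $v$ is the largest number of members of $\mathcal C$ that jointly take all possible patterns of values on $\mathcal S$. Let $\mathfrak B(\mathcal C)$ be the family of two-action block MDPs with horizon $H$, latent space $\{0,1\}^2$ and decoders in $\mathcal C\times\mathcal C$.

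**Theorem 4.4.** Suppose that $v\ge2$.

1. If $K\le2^H/4$ and a $B$-bit stagewise learner has regret below $K/2$ throughout $\mathfrak B(\mathcal C)$, then $B+T\ge\lfloor v/2\rfloor/(16H)$.
2. For each $\epsilon\in(0,1)$ there is $K_0=\mathrm{poly}(H,\log|\mathcal C|,1/\epsilon)$ and a $vK_0$-bit stagewise learner whose regret is at most $\epsilon K$ throughout $\mathfrak B(\mathcal C)$ for all $K\ge K_0$.

*Proof.* The proof is in Appendix C. □

**Single-Step Oracles.** Short observations can be written on the board, so communication alone is no obstacle for them. The obstacle returns if the function approximator is used as a black box.

Draw decoders $\phi_h^j$, for $h\in[H]$ and $j\in[M]$, independently and uniformly from the balanced decoders for step $h$. Put $\Phi_h=(\phi_h^1,\dots,\phi_h^M)$. A *$B$-query learner* sees all observations and has unlimited computation, but it is not given the tables $\Phi_h$. It may make $B$ adaptive queries. Each query names a step $h$ and an arbitrary one-bit function of $\Phi_h$.

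**Theorem 4.5.** Let the environment be the lock with decoders $(\phi_h^j)_{h\in[H]}$, where $j$ is uniform on $[M]$. Averaged over $j$ and the tables, every $B$-query learner satisfies

$$\mathbb P(\mathcal R)\le K2^{-H}+\sqrt{HB/M}+HK^22^{-n}.$$

In particular, let $n=4H$ and $M=2^{4H}$. If $K\le2^H/8$ and $B\le4^H$, then $\mathrm{Regret}(K)\ge K/2$ for some tables and some $j$.

*Proof.* The proof is in Appendix D. □

Any procedure that reads one table and returns $\ell$ bits costs $\ell$ queries, and it can take its randomness from the learner's seed. This covers evaluating a decoder and computing a confidence width to finite precision. It also covers selecting a decoder by exact least squares, cost-sensitive classification or posterior sampling, on arbitrary data. Over the product class $\prod_h\mathcal F_h$, an additive loss on data pooled across timesteps splits into $H$ such calls, as does its posterior under a product prior. In contrast, regression on *pairs* of observations suffices for block MDPs [17, 16].

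**Explicit ReLU Networks.** Let $\phi_h(s)=\psi_h(Gs+c)$, where $G$ is an invertible $n\times n$ matrix over $\mathbb F_2$ and $c\in\mathbb F_2^n$. A parity is a piecewise linear function of an integer sum, and a conjunction needs one ReLU. Hence every member of $\mathcal F_h$ is a ReLU network with two hidden layers and $O(nH)$ units.

A *$b$-limited learner* knows this class and has unlimited computation. Before episode $k$ it chooses one step $h_k$, whose observation it sees in full. It can access each other observation only by asking for one-bit functions of that observation. These questions may be adaptive, and at most $b$ are allowed per observation over the whole run.

**Theorem 4.6.** If $n\ge b+5H$ and $(G,c)$ is uniform, then every $b$-limited learner satisfies $\mathbb P(\mathcal R)\le2K2^{-H}$.

*Proof.* The proof is in Appendix E. □

This covers value iteration in which each episode supplies one training transition, whose $b_0$-bit target is recomputed at most $m$ times. Here $b=1+mb_0$, since choosing an action takes one question. The prior and bonus are arbitrary, and weights may be shared across timesteps.

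## 5 Proof Sketch

This section and Appendix A give the full proof of Theorem 4.1.

**Notation.** In the *null environment*, with law $\mathbb P_0$, all observations are independent and uniform and all rewards are zero. Given decoders $\phi$, put $z_h^k=\phi_h(s_h^k)$, $z^k=(z_h^k)_{h\in[H]}$ and $Z_h=(z_h^k)_{k\in[K]}$. We write $P_h=p_h^{\otimes K}$, and $\mathrm{TV}$ denotes total variation distance.

For $a\in\{0,1\}^H$, let $\gamma_a$ be the law of the latent path of the lock under the fixed actions $a$. Define

$$L=\prod_{k=1}^K\frac{\gamma_{a^k}(z^k)\,\mathbb 1\{z_H^k\ne a_H^k\}}{\prod_{h=1}^Hp_h(z_h^k)}.\tag{5.1}$$

In Lemmas 5.1 and 5.2, the decoders and any tables that the learner queries may be random, independently of the seed and the null observations.

**Change of Measure.**

**Lemma 5.1.** For every $a$, the $h$-th marginal of $\gamma_a$ is $p_h$, and $\gamma_a(z_H=a_H)=2^{-H}$. Moreover, every learner satisfies $1-\mathbb P(\mathcal R)=\mathbb E_0L$.

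*Proof.* The proof is in Appendix A. □

**Decoupling the Timesteps.** The ratio $L$ is far from constant, as a few complete episodes distinguish a lock from the null environment. However, we need only a lower bound on its conditional mean, and such a bound depends only on marginals.

**Lemma 5.2 (Decoupling).** Let $\mathcal G$ be a $\sigma$-field that determines all actions. Suppose that under $\mathbb P_0$ the vectors $Z_1,\dots,Z_H$ are conditionally independent given $\mathcal G$, with conditional laws $\mu_1,\dots,\mu_H$. Then

$$\mathbb P(\mathcal R)\le K2^{-H}+\sum_{h=1}^H\mathbb E_0\,\mathrm{TV}(\mu_h,P_h).$$

*Proof.* Condition on $\mathcal G$. Let $\Gamma=\bigotimes_k\gamma_{a^k}$, and let $W$ be the set of latent arrays with $z_H^k=a_H^k$ for some $k$. By Lemma 5.1, $Z_h$ has law $P_h$ under $\Gamma$, and $\Gamma(W)\le K2^{-H}$.

A balanced decoder takes values in the support of $p_h$, so the density $\alpha_h=\mu_h/P_h$ is well defined. Conditional independence and (5.1) give

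$$\mathbb E_0[L\mid\mathcal G]=\sum_{Z\notin W}\Gamma(Z)\prod_{h=1}^H\alpha_h(Z_h).$$

Nonnegative numbers $x_i$ satisfy $\prod_ix_i\ge\prod_i\min\{x_i,1\}\ge1-\sum_i(1-x_i)_+$. Apply this to the factors $\mathbb 1\{Z\notin W\}$ and $\alpha_h(Z_h)$. Each resulting term other than $\Gamma(W)$ involves one timestep, so

$$\mathbb E_0[L\mid\mathcal G]\ge1-\Gamma(W)-\sum_h\mathbb E_{P_h}(1-\alpha_h)_+\ge1-K2^{-H}-\sum_h\mathrm{TV}(\mu_h,P_h).$$

Taking expectations and applying Lemma 5.1 gives the claim. □

**Information per Candidate.**

**Lemma 5.3.** Let $Y_{h,j}$, for $(h,j)\in[H]\times[M]$, be finite-valued and conditionally independent given $U$. Suppose that $\Pi$ takes at most $2^m$ values for each value of $U$. Then

$$\frac1M\sum_{j,h}\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Y_{h,j}\mid U,\Pi),\ \mathrm{Law}(Y_{h,j}\mid U)\big)\le\sqrt{Hm/M}.$$

*Proof.* The proof is in Appendix A. □

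*Proof of Theorem 4.1.* Run the learner in the null environment. This experiment does not depend on $j$. Let $U$ be the seed, let $X_h=(s_h^k)_{k\in[K]}$ be the input of agent $h$, and let $\Pi$ list the written bits and the actions.

For fixed $U$, the transcript $\Pi$ is a leaf of a binary tree of depth at most $B+T$. Given the preceding bits, each bit is a function of a single $X_h$. Hence $\{\Pi=\pi\}$ is a product set in $(X_1,\dots,X_H)$. These inputs are independent, so they remain independent given $(U,\Pi)$.

Put $Y_{h,j}=(\phi_h^j(s_h^k))_{k\in[K]}$, which is a function of $X_h$. Lemma 5.2 with $\mathcal G=\sigma(U,\Pi)$ gives, for each $j$,

$$\mathbb P_j(\mathcal R)\le K2^{-H}+\sum_h\mathbb E_0\,\mathrm{TV}\big(\mathrm{Law}(Y_{h,j}\mid U,\Pi),P_h\big).$$

The variables $Y_{h,j}$ depend on disjoint sets of uniform bits. Given $U$, they are therefore independent, with laws $P_h$. Average over $j$ and apply Lemma 5.3 with $m=B+T$. □

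## 6 Conclusion

Accurate uncertainty estimates at each timestep do not suffice for exploration when the representation is unknown. Before the first reward, the evidence for the right representation may lie entirely in the dependence between timesteps, and scalar Bellman targets can carry too little of it.

Each lower bound has a restriction. Corollary 4.2 is exponential in the log-size of the class but only polynomial in the observation length. Theorem 4.5 uses a random class, and Theorem 4.6 limits the reuse of data. We do not rule out BooVI with full replay on short observations when its prior is tailored to an explicit class.

## A Proofs of Lemmas 5.1 and 5.3

*Proof of Lemma 5.1.* Under $\gamma_a$, the state $z_1$ has law $p_1$. If $z_h$ has law $p_h$, then $z_h=a_h$ with probability $2^{-h}$. In that case $z_{h+1}$ is a uniform bit, because $\phi_{h+1}$ is balanced. Otherwise $z_{h+1}=\perp$. Thus $z_{h+1}$ has law $p_{h+1}$, and induction gives the first two claims.

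Now fix the seed, the decoders and any tables. Feeding the learner an observation sequence $(s_h^k)$ with zero rewards determines its actions $(a_h^k)$. In the lock, an observation with latent state $z$ at step $h$ is uniform on a set of size $2^np_h(z)$. Multiplying the transition probabilities, the probability of seeing this sequence and earning no reward is

$$\prod_k\frac{\gamma_{a^k}(z^k)\,\mathbb 1\{z_H^k\ne a_H^k\}}{\prod_h2^np_h(z_h^k)}=2^{-nT}L.$$

The sequence has probability $2^{-nT}$ under $\mathbb P_0$. Sum over all sequences, and then average over the quantities that were fixed. □

*Proof of Lemma 5.3.* Let $I_{h,j}=I(Y_{h,j};\Pi\mid U)$, measured in nats. Conditional independence and subadditivity of entropy give

$$\sum_{h,j}I_{h,j}\le I\big((Y_{h,j})_{h,j};\Pi\mid U\big)\le m\log2.$$

By Pinsker's and Jensen's inequalities, the expected distance for the pair $(h,j)$ is at most $\sqrt{I_{h,j}/2}$. By the Cauchy–Schwarz inequality, these $HM$ terms sum to at most $\sqrt{HMm(\log 2)/2}$. Divide by $M$. □

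## B Proof of Corollary 4.2

We first show that the posterior is insensitive to rounding the targets.

**Lemma B.1.** Let $\rho$ and $\rho'$ be the posteriors (2.1) with the same inputs and with target vectors $y,y'\in[0,H]^{k-1}$. If $\|y-y'\|_\infty\le\eta$, then

$$\mathrm{KL}(\rho\,\|\,\rho')\le3K\eta(R+H+\sigma)/\sigma^2.$$

*Proof.* Let $q=(Q(s_h^\tau,a_h^\tau))_{\tau<k}$, and let $D$ be the normalizing constant of $\rho$. The choice of $R$ gives $D\ge\frac12\exp\{-K(R+H)^2/(2\sigma^2)\}$. Since

$$0\le\mathrm{KL}(\rho\,\|\,p_{0,h})=-\frac{\mathbb E_\rho\|q-y\|_2^2}{2\sigma^2}-\log D,$$

we have $\mathbb E_\rho\|q-y\|_2^2\le K(R+H)^2+2\sigma^2\log2$. Hence $\|\mathbb E_\rho q-y\|_2\le\sqrt K(R+H)+1.2\sigma$, and the same holds for $\rho'$ and $y'$. Together with $\|y-y'\|_2\le\sqrt KH$, this gives

$$\|\mathbb E_\rho q-\mathbb E_{\rho'}q\|_2\le3\sqrt K(R+H+\sigma).$$

Up to an additive constant, $\log(\mathrm d\rho/\mathrm d\rho')$ equals $\langle y-y',q\rangle/\sigma^2$. Therefore

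$$\mathrm{KL}(\rho\,\|\,\rho')+\mathrm{KL}(\rho'\,\|\,\rho)=\langle y-y',\mathbb E_\rho q-\mathbb E_{\rho'}q\rangle/\sigma^2.$$

The claim follows from $\|y-y'\|_2\le\sqrt K\eta$. □

*Proof of Corollary 4.2.* All targets lie in $[0,H]$. Divide this interval into $2^b$ equal parts, and let *rounded BooVI* replace each target by the midpoint of its part.

Given the same history of observations, ranks and samples, BooVI and rounded BooVI differ only in the distribution of the next posterior sample. There are at most $NT$ samples. By the chain rule and Lemma B.1 with $\eta=H2^{-b}$, the divergence between the two runs is at most

$$3NT^22^{-b}(R+H+\sigma)/\sigma^2\le1/50.$$

By Pinsker's inequality, their total variation distance is at most $1/10$ in every $\mathcal M_j$.

Rounded BooVI is stagewise. Agent $h+1$ holds the observations $s_{h+1}^\tau$ and the samples that define $\widetilde V_{h+1}^k$, so it can write the rounded targets for agent $h$. This uses $B\le HK(K-1)b/2$ bits, so $B+T\le HK^2b$. By Theorem 4.1, exact BooVI satisfies

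$$\frac1M\sum_j\mathbb P_j(\mathcal R)\le\frac1{10}+K2^{-H}+KH\sqrt{b/M}\le\frac1{10}+\frac15+\frac15=\frac12.$$

Now apply (3.1). □

## C Proofs of Proposition 4.3 and Theorem 4.4

*Proof of Proposition 4.3.* Say that an index $i$ *passes* episode $k$ if

$$\mathbb 1\{a_1^k=\phi_1^i(s_1^k)\}=\mathbb 1\{\phi_2^i(s_2^k)\ne\perp\}.\tag{C.1}$$

An index consistent with the data passes every episode, and the true index $j$ is always consistent. For $i\ne j$, the block $s_2^k[i]$ is uniform and independent of everything before it. So $i$ passes the first $k$ episodes with probability $2^{-k}$.

For part 1, the learner plays optimally once every wrong index has failed. Its regret is therefore at most $\sum_{k\ge0}\min\{1,M2^{-k}\}\le\lceil\log_2M\rceil+2$.

For part 2, agents 1 and 2 write their sides of (C.1) for each surviving index after each episode. They stop when one index remains or the budget is spent. All agents act according to the smallest surviving index. An episode with $w\ge1$ wrong survivors costs $2(w+1)\le4w$ bits, so without a budget the expected total is at most $8M$. By Markov's inequality, $80M$ bits suffice with probability at least $9/10$. Some wrong index passes $\lceil\log_2(10M)\rceil$ episodes with probability at most $1/10$. □

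*Proof of Theorem 4.4.* For part 1, let $M=\lfloor v/2\rfloor$ and identify $\{0,1,\perp\}$ with three elements of $\{0,1\}^2$. By the definition of $v$, there are decoders $\chi_1,\dots,\chi_M\in\mathcal C\times\mathcal C$ and a map $e:\{0,1,\perp\}^M\to\mathcal S$ such that $\chi_i(e(z))=z_i$ for all $i$ and $z$.

Replace each observation $s$ at step $h$ of $\mathcal M_j$ by $e(\phi_h^1(s),\dots,\phi_h^M(s))$. The result is a member of $\mathfrak B(\mathcal C)$ with decoder $\chi_j$ and optimal value $1$, where the unused latent state behaves like $\perp$. The replacement does not depend on $j$, and each agent can perform it alone. The given learner thus yields a $B$-bit stagewise learner for pointer locks. By (3.1), it has $\mathbb P_j(\mathcal R)>1/2$ for every $j$. Theorem 4.1 then forces $H(B+T)/M>1/16$.

For part 2 we use the following known result [13, 16]. Consider a block MDP whose decoders lie in a known finite class $\Phi$. With probability $1-\delta$, an $\epsilon'$-optimal Markov policy can be found in $\mathrm{poly}(|\mathcal Z|,|\mathcal A|,H,\log|\Phi|,1/\epsilon',\log(1/\delta))$ episodes.

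By the Sauer–Shelah lemma, the pattern $(f(s))_{f\in\mathcal C}$ takes at most $(|\mathcal C|+1)^v$ values as $s$ varies. Replacing observations by their patterns gives a block MDP with the same latent dynamics and the same optimal value. Let $K_1$ be the number of episodes required above for $\epsilon'=\epsilon/3$ and $\delta=\epsilon/(3H)$.

For $K_1$ episodes the agents write their patterns on the board and jointly simulate that algorithm. They then execute its output without writing anything further. This uses at most $HK_1\lceil v\log_2(|\mathcal C|+1)\rceil$ bits, and the regret is at most $HK_1+2\epsilon K/3$. Both claims hold with $K_0=\lceil3HK_1\log_2(|\mathcal C|+1)/\epsilon\rceil$. □

## D Proof of Theorem 4.5

Run the learner in the null environment with the random tables. Let $U$ consist of the seed and all observations, and let $\Pi$ list the answers to the queries. Then $U$ is independent of the tables, and $(U,\Pi)$ determines the actions.

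Given $U$ and the preceding answers, each answer depends on one table. Hence $\{\Pi=\pi\}$ is a product set in $(\Phi_1,\dots,\Phi_H)$, and the tables are independent given $(U,\Pi)$. The vectors $Y_{h,j}=(\phi_h^j(s_h^k))_{k\in[K]}$ are independent given $U$. Lemma 5.2, the triangle inequality and Lemma 5.3 with $m=B$ give

$$\mathbb P(\mathcal R)\le K2^{-H}+\sqrt{HB/M}+\sum_h\mathbb E_0\,\mathrm{TV}\big(\mathrm{Law}(Y_{h,1}\mid U),P_h\big).$$

The observations at step $h$ are distinct except with probability at most $\binom K22^{-n}$. When they are distinct, $Y_{h,1}$ is a sample without replacement from $2^n$ items with proportions $p_h$. Its law is then within $\binom K22^{-n}$ of the law $P_h$ of a sample with replacement. So each summand is at most $K^22^{-n}$, which proves the first claim.

For the stated parameters and $H\ge2$, the bound is at most $1/8+\sqrt H2^{-H}+H4^{-H}/64<1/2$. Now apply (3.1). □

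## E Proof of Theorem 4.6

Run the learner in the null environment. Let $\mathcal G$ be generated by the seed, the observations seen in full and all answers. It determines the actions and the steps $h_k$, and it is independent of $(G,c)$.

Each question concerns one observation. Given $\mathcal G$, the observations $s_h^k$ with $h\ne h_k$ are therefore independent, and each is uniform on the set $E_h^k$ of strings consistent with its answers.

**The sets are large.** Fix the seed and all observations except $s_h^k$. This fixes $h_k$. If $h\ne h_k$, the possible sets $E_h^k$ partition $\mathcal S$ into at most $2^b$ cells, and a cell $E$ occurs with probability $|E|2^{-n}$. Hence

$$\mathbb E_0\big[\mathbb 1\{h\ne h_k\}/|E_h^k|\big]\le2^{b-n}.\tag{E.1}$$

**Large sets are nearly balanced.** For $h\ne h_k$ and $z$ in the support of $p_h$, put

$$\alpha_h^k(z)=\frac{|E_h^k\cap\phi_h^{-1}(z)|}{|E_h^k|\,p_h(z)},\qquad\epsilon_h^k=\max_z|\alpha_h^k(z)-1|,$$

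and set $\epsilon_{h_k}^k=0$. For $s\ne s'$, the pair $(Gs+c,Gs'+c)$ is uniform over distinct pairs of strings. So the indicators $\mathbb 1\{\phi_h(s)=z\}$ have mean $p_h(z)$ and nonpositive covariances. Given $\mathcal G$, the variable $\alpha_h^k(z)$ thus has mean $1$ and variance at most $1/(|E_h^k|p_h(z))\le2^H/|E_h^k|$. Summing over $z$ and using (E.1) gives

$$\mathbb E_0\,\epsilon_h^k\le\sqrt{3\cdot2^{H+b-n}}\le\sqrt3\cdot4^{-H}.\tag{E.2}$$

**The likelihood ratio.** Put $\zeta_k=\phi_{h_k}(s_{h_k}^k)$ and $\delta_k=\gamma_{a^k}(z_H=a_H^k\mid z_{h_k}=\zeta_k)$. Given $\mathcal G$, the variable $\zeta_k$ has law $p_{h_k}$. Lemma 5.1 therefore gives $\mathbb E_0\delta_k=2^{-H}$. By (5.1),

$$\begin{aligned}\mathbb E_0[L\mid\mathcal G,G,c]&=\prod_k\ \sum_{z:\,z_H\ne a_H^k}\gamma_{a^k}(z\mid z_{h_k}=\zeta_k)\prod_{h\ne h_k}\alpha_h^k(z_h)\\&\ge\prod_k\Big[(1-\delta_k)\prod_h(1-\epsilon_h^k)_+\Big]\ \ge\ 1-\sum_k\delta_k-\sum_{k,h}\epsilon_h^k.\end{aligned}$$

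Lemma 5.1 and (E.2) now yield

$$\mathbb P(\mathcal R)\le K2^{-H}+\sqrt3\,KH4^{-H}\le2K2^{-H},$$

where the last step uses $H2^{-H}\le1/2$. □
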